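# Output-Feedback Adaptive Control of Lipschitz Nonlinear Plants: Linear-like Behavior, Decay Rate and Set-Point Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-time nonlinear plants in a known, possibly nonparametric, family with a common global Lipschitz constant. We assume that each plant, if it were known, could be given linear-like behavior (exponential decay and a convolution bound on the noise) by output feedback, with constants common to the family. We ask when one controller can do this for all the plants. If the family is *thin*, a covering property across signal amplitudes, then one controller suffices. If it has zero *scale entropy*, then every decay rate slower than the best known-plant rate can be attained. Each condition is also necessary when it is imposed on an unknown static block that may sit in any known Lipschitz structure. If the conditions hold only at large amplitudes, then the bound acquires a constant offset, but the state still tends to zero when the noise does. An auxiliary plant containing an integrator converts these results into global set-point tracking. These are existence results: the controller is not claimed to be efficient.

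## I. Introduction

An adaptive controller must learn an uncertain plant while running it. The early convergence proofs, such as [2], were asymptotic, and the early designs could be upset by small perturbations [3]. Miller and Shahab [4] obtained a much stronger guarantee, called linear-like behavior: the initial condition decays exponentially and the noise enters through a convolution sum. Bounds of this kind lead to tolerance of time-variations and unmodelled dynamics [5]. For linear plants they are available on compact non-convex sets of bounded order [6]. With state feedback, a prescribed decay rate can be attained on any compact set of linear plants that individually allow it [7].

Shahab [1] treats set-point tracking with the classical estimator, whose denominator contains a constant $\mu>0$. Working with an auxiliary plant that contains an integrator, he proves a linear-like bound at every rate slower than that of the designed poles. The bound has an offset proportional to $\sqrt\mu$, and tracking is asymptotic when the disturbance is constant.

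A main reason to adapt a set-point controller is that the plant is nonlinear, and there much less is known. Linear-like bounds have been proven for a class of linearly parameterized plants [8]. Supervisory control handles finite banks of models [9], [10], and consistent model chasing gives finite-mistake guarantees for compactly parameterized families [11]. For nonparametric uncertainty there is a hard limit. Xie and Guo [12] showed that one feedback law can stabilize $y(t+1)=g(y(t))+u(t)+w(t)$ for all $g$ of Lipschitz constant at most $L$ exactly when $L<3/2+\sqrt2$. Later work in this line, e.g. [13]–[15], deals with boundedness of scalar plants with a measured state and an additive input.

In this paper we determine for which nonlinear uncertainties a theorem like that of [1] holds. The starting point is to read $\sqrt\mu$ as an amplitude below which no linear-like behavior is promised. A linear plant looks the same at every amplitude, while a nonlinear one does not. Even the saturations with limits $2^{-j}$ stay a fixed relative distance apart, so no finite bank approximates them all at every amplitude. What matters is how fast new uncertainty appears as the amplitude changes.

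Theorem 1 gives two sufficient conditions of this kind, one for linear-like behavior and one for keeping the known-plant decay rate. It needs no state measurement, matching condition, minimum phase property or small Lipschitz constant. Theorem 2 shows that both conditions are exact for an unknown block in an arbitrary known structure. Theorem 3 gives set-point tracking. It applies, subject to the known-plant assumption, to plants assembled from convex or semialgebraic Lipschitz functions and, with an offset, to all uniformly bounded Lipschitz perturbations of these. For such perturbations the offset is in general unavoidable.

Several ingredients are borrowed. The idea of basing adaptation on metric complexity is due to Zames [16]. Testing candidate controllers goes back at least to [17], and norm estimators are developed in [18]. Discarding a fixed fraction of the models after each failure is used in [19] and in online learning [20]. The split into times of small and large relative noise follows [4]. Our adversaries are in the style of [12], and the passage from entropy to independence is in the spirit of [21].

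**Notation.** We write $\|\cdot\|$ for the maximum norm. For $\mu\ge0$ let $\mathbb Z_\mu:=\{i\in\mathbb Z:2^i\ge\sqrt\mu\}$, so $\mathbb Z_0=\mathbb Z$. An *interval* is a set of consecutive integers. The constants $c_1,c_2,\dots$ do not depend on time, the plant, the initial state or the noise.

## II. The Setup

We consider the plant
$$x(t+1)=F(x(t),u(t))+w(t),\qquad y(t)=H(x(t))+v(t),\qquad t\ge0,\tag{1}$$
where $x,u,y$ have arbitrary finite dimensions. Put $\zeta:=(x,u)$ and $d:=(w,v)$, and identify the plant with the map $P(\zeta):=(F(x,u),H(x))$. It belongs to a known family $\mathcal P$ of $L$-Lipschitz maps with $P(0)=0$ and $L\ge1$. Plants of lower order are included by adding states with zero dynamics.

A *controller* is any sequence of maps $u(t)=\kappa_t(y(0),\dots,y(t))$. It gives $P$ a $(\gamma,\lambda,\mu)$-*bound* if, for all $x(0)$, $d$ and $t\geq0$,
$$\|\zeta(t)\|\le\gamma\lambda^t\|x(0)\|+\gamma\sum_{j=0}^{t}\lambda^{t-j}\|d(j)\|+\gamma\sqrt\mu.\tag{2}$$

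**Assumption 1.** There exist $c\ge1$ and $\lambda_0\in(0,1)$ such that each $P\in\mathcal P$ has its own controller $\kappa^P$ giving it a $(c,\lambda_0,0)$-bound.

Let $\underline\lambda$ be the infimum of all such $\lambda_0$. If a single controller is to give a bound (2) with $\mu=0$ and $\lambda<1$ to the whole family, then Assumption 1 and $\lambda\ge\underline\lambda$ are clearly necessary.

Now let $\mathcal G$ be any class of $L$-Lipschitz maps vanishing at zero. The distance between two of them at *level* $i\in\mathbb Z$ is
$$\Delta_i(g,g'):=2^{-i}\sup_{\|\xi\|\le2^i}\|g(\xi)-g'(\xi)\|.$$
For an interval $I$ put $\Delta_I:=\max_{i\in I}\Delta_i$. Let $N(I,\epsilon)$ be the least number of sets of $\Delta_I$-diameter at most $\epsilon$ that cover $\mathcal G$. If $\xi_1,\dots,\xi_q$ is an $\epsilon/(4L)$-net of the unit ball, then
$$\max_l\|g(2^i\xi_l)-g'(2^i\xi_l)\|\le2^i\epsilon/2\quad\Longrightarrow\quad\Delta_i(g,g')\le\epsilon.\tag{3}$$
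In particular, $N(\{i\},\epsilon)$ is bounded independently of $i$.

**Definition 1.** The class $\mathcal G$ is $\mu$-*thin* if for every $\epsilon>0$ and integer $a\ge1$ there is a $D$ with the following property. For each $i\in\mathbb Z_\mu$ we can write $\mathcal G=\mathcal G_1\cup\dots\cup\mathcal G_D$, where $\mathcal G_\ell$ has $\Delta_{i+a\ell}$-diameter at most $\epsilon$.

**Definition 2.** The *scale entropy* of $\mathcal G$ is
$$h_\mu(\mathcal G):=\sup_{\epsilon>0}\ \limsup_{k\to\infty}\ \frac1k\ \sup_{I}\ \ln N(I,\epsilon),$$
where $I$ ranges over the intervals of $k$ elements in $\mathbb Z_\mu$.

Thinness says that we can make one guess on each rung of a ladder of amplitudes and be sure that some guess is right. It is modelled on Borel's sets of strong measure zero.

**Remark 1.** Let $\chi$ be the tent function supported on $[1/2,2]$ with peak $\chi(1)=1$. For $J\subset4\mathbb Z$, consider the functions $\sum_{j\in J}\pm2^j\chi(2^{-j}x)$ with arbitrary signs.

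- If $J=\{4j^2:j\ge1\}$, the scale entropy is zero, although infinitely many signs are independent.
- If $J$ is four times the set of squarefree positive integers, the entropy is positive. The class is nevertheless $0$-thin, since gaps of every length recur periodically in $J$ by the Chinese remainder theorem.
- If $J=\{-4,-8,\dots\}$, then $h_\mu=0$ for every $\mu>0$, but the class is not $0$-thin.

Finally, suppose that the uncertainty is a real-valued block $g\in\mathcal G$. A *structure* is a rule
$$P_g(\zeta):=\Phi\big(\zeta,\,g(\Psi_1(\zeta)),\dots,g(\Psi_q(\zeta))\big)$$
that produces plants of the form (1), where $\Phi$ and the $\Psi_l$ are known Lipschitz maps vanishing at zero. It is *admissible* if the family $\{P_g:g\in\mathcal G\}$ satisfies Assumption 1.

## III. The Adaptive Controller

### A. Monitor and trials

Fix $c$, $\lambda_0$ and the controllers $\kappa^P$ of Assumption 1, and fix $\lambda_1\in(\lambda_0,1)$. Choose an integer $T$ and then $\rho$ so that
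$$(1+4L^2c^2T)\lambda_0^T\le\lambda_1^T\le\tfrac12,\qquad\rho:=\tfrac12(1-\lambda_0)\lambda_0^T.\tag{4}$$
The controller runs the *monitor*
$$m(t+1)=\lambda_0\big(m(t)+L\|(y(t),u(t))\|\big),\qquad m(0)=0.\tag{5}$$

Time is divided into *trials* of length $T$. Consider a trial beginning at time $\tau$, and put $s:=m(\tau)$. The controller selects a *candidate* $Q\in\mathcal P$, starts $\kappa^Q$ afresh, and applies its output with each component clipped to $[-3c^2s,3c^2s]$. The trial *passes* if $m(\tau+T)\le\lambda_1^Ts$, and otherwise it *fails*.

For the analysis only, define
$$\eta(t):=\lambda_0^t\|x(0)\|+\sum_{j=0}^{t-1}\lambda_0^{t-j}\|d(j)\|.$$
Call the trial *quiet* if $s>0$ and $\eta(\tau+T)\le\rho\lambda_0^Ts$.

**Proposition 1.** *There is a $\Gamma\ge1$, depending only on $L,c,\lambda_0,T$, for which the following holds. Let $a$ be the least integer with $2^a\ge\max\{2\Gamma,\lambda_0^{-T}\}$, let $\epsilon:=2^{-a-1}\rho$, and for $s>0$ call $i:=a+\lceil\log_2s\rceil$ the level of the trial. For every true plant $P\in\mathcal P$ and every trial:*

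*(i) $\|u(t)\|\le\Gamma s$ during the trial, and $\|x(t)\|,\,m(t)\le\Gamma(s+\eta(t))$ for $\tau\le t\le\tau+T$;*

*(ii) if the trial is quiet, then $2^{-a}s\le m(\tau+T)\le2^as$;*

*(iii) if the trial is quiet and $\Delta_i(P,Q)\le\epsilon$, then it passes.*

*Proof.* See the Appendix. ∎

### B. Choosing the candidates

By (3) there is an $N_0$ such that, at every level $i$, the family $\mathcal P$ can be partitioned into at most $N_0$ *cells* of $\Delta_i$-diameter at most $\epsilon/2$. Fix these cells and a representative of each.

Trials are grouped into *epochs*. With an integer $K$ to be chosen, put $\sigma:=2^{2aK}\sqrt\mu$.

An epoch that begins with $m\le\sigma$ is *short* and consists of one trial. Each level has a pointer to one of its cells, and the trial uses the representative of the cell indicated at its level. If the trial fails, that pointer moves cyclically to the next cell. The pointers are never reset.

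An epoch that begins with $m>\sigma$ is *long* and consists of $K$ trials. It follows one of the two rules below, which retain nothing from earlier epochs. Whenever no candidate is specified, a fixed member of $\mathcal P$ is used.

**Rule A (for a $\mu$-thin family).** Let $D$ come from Definition 1 with the parameters $2^{-a}\epsilon$ and $a$. Apply the definition at every level $aDk\in\mathbb Z_\mu$, $k\in\mathbb Z$. This gives sets $\mathcal P_{Dk+1},\dots,\mathcal P_{Dk+D}$ covering $\mathcal P$, where $\mathcal P_\ell$ has $\Delta_{a\ell}$-diameter at most $2^{-a}\epsilon$. Choose $Q_\ell\in\mathcal P_\ell$, or any plant if this set is empty. The *list* of a level $i\in(a(\ell-1),a\ell]$ is $Q_\ell$ followed by the representatives of the cells at level $i$. A trial uses the first entry of its level's list that has not yet failed at that level in the current epoch.

**Rule B (for zero scale entropy).** Let $i_0$ be the level of the first trial and $I:=[i_0-aK,i_0+aK]$. Cover $\mathcal P$ by $N(I,\epsilon/2)$ sets of $\Delta_I$-diameter at most $\epsilon/2$, and choose one *voter* from each. A trial uses the representative of a cell, at its level, that contains the most remaining voters. If the trial fails, all voters in that cell are removed.

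## IV. Preliminary Analysis

Call an epoch quiet if all its trials are quiet. The key fact is that a quiet long epoch reduces the monitor, even though it starts with no knowledge of which plant is present.

**Proposition 2.** *Let $m_-$ and $m_+$ be the values of $m$ at the two ends of a quiet long epoch.*

*(i) If $\mathcal P$ is $\mu$-thin and Rule A is used, then $K$ can be chosen so that always $m_+\le m_-/2$.*

*(ii) If $h_\mu(\mathcal P)=0$, $\lambda\in(\lambda_1,1)$ and Rule B is used, then $K$ can be chosen so that always $m_+\le\lambda^{KT}m_-\le m_-/2$.*

*Proof.* See the Appendix. In Rule A the correct guesses form barriers that the monitor cannot cross upwards. In Rule B the failures are a vanishing fraction of the trials. ∎

## V. The Main Results

**Theorem 1.** *Let $\mu\ge0$ and let $\mathcal P$ satisfy Assumption 1.*

*(i) If $\mathcal P$ is $\mu$-thin, then there exist $\gamma$, $\lambda<1$ and one controller giving every $P\in\mathcal P$ a $(\gamma,\lambda,\mu)$-bound.*

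*(ii) If $h_\mu(\mathcal P)=0$, then such a $\gamma$ and controller exist for every $\lambda\in(\underline\lambda,1)$.*

*In both cases the controller also ensures that $\zeta(t)\to0$ whenever $d(t)\to0$.*

**Theorem 2.** *Let $\mu\ge0$ and let $\mathcal G$ be a class of real-valued $L$-Lipschitz functions vanishing at zero.*

*(i) $\mathcal G$ is $\mu$-thin if and only if, for every admissible structure, one controller gives all the $P_g$ a common $(\gamma,\lambda,\mu)$-bound with some $\lambda<1$.*

*(ii) $h_\mu(\mathcal G)=0$ if and only if, for every admissible structure and every $\lambda\in(\underline\lambda,1)$, one controller gives all the $P_g$ a common $(\gamma,\lambda,\mu)$-bound.*

*Proof of Theorems 1 and 2.* See the Appendix. ∎

**Remark 2.** Theorem 2 shows that zero scale entropy implies thinness, and Remark 1 shows that the converse fails. So there are blocks whose uncertainty never costs linear-like behavior but can cost decay rate. The necessity statements range over all structures: a particular family may be controllable without being thin. Unlike in [1], the controller in Theorem 1 depends on $\lambda$, and $\gamma$ may depend on $\mu$.

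We turn to set-point tracking. The operating point is unknown, so we must look at the plant around every point. Let $\mathcal F$ be a class of maps with a common Lipschitz constant, not necessarily vanishing at zero. We call it $\mu$-*tame* if the class of all recentered maps $f(\xi^\circ+\cdot)-f(\xi^\circ)$, with $f\in\mathcal F$ and $\xi^\circ$ arbitrary, has $h_\mu=0$.

**Proposition 3.** *(a) The class of all convex $L$-Lipschitz functions on $\mathbb R^\nu$ is $0$-tame.*

*(b) A family of $L$-Lipschitz functions $f_\theta$ is $0$-tame if $(\theta,\xi)\mapsto f_\theta(\xi)$ is semialgebraic, or more generally definable in an o-minimal expansion of the real field.*

*(c) If $\mathcal F_1$ and $\mathcal F_2$ are $\mu$-tame, so are the classes of pairs $(f_1,f_2)$ and compositions $f_1\circ f_2$.*

*(d) Let $\mu>0$. A class with a common Lipschitz constant is $\mu$-tame if its members lie within a fixed uniform distance of members of a $\mu$-tame class.*

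*Proof.* See the Appendix. ∎

By (a) and (c), bounded sets of linear maps are $0$-tame, and so are differences of convex $L$-Lipschitz functions. The latter include saturations, dead zones, and one-hidden-layer ReLU networks of any width with bounded path norm.

An *operating point* of a plant $(F,H)$ is a tuple $(x^\circ,u^\circ,w^\circ,r)$ with $x^\circ=F(x^\circ,u^\circ)+w^\circ$ and $r=H(x^\circ)$. Let $y^*$ be the reference signal. Following [1], we use the input $\bar u(t):=u(t+1)-u(t)$ and the output $\bar y:=y-y^*$. The state $z=(z_1,z_2):=(x-x^\circ,u-u^\circ)$ then obeys the *auxiliary plant*
$$\begin{aligned}z_1(t+1)&=F(x^\circ+z_1(t),u^\circ+z_2(t))-F(x^\circ,u^\circ)+[w(t)-w^\circ],\\ z_2(t+1)&=z_2(t)+\bar u(t),\\ \bar y(t)&=H(x^\circ+z_1(t))-H(x^\circ)+[v(t)+r-y^*(t)].\end{aligned}\tag{6}$$
This has the form (1), with the bracketed terms as noise.

**Theorem 3.** *Let $\mu\ge0$, and let $\mathcal O$ be a set of pairs, each consisting of a plant from one $\mu$-tame class and one of its operating points. Suppose that the corresponding auxiliary plants satisfy Assumption 1, with infimal rate $\underline\lambda$. Then for every $\lambda\in(\underline\lambda,1)$ there exist $\gamma$ and one controller, driven only by $y-y^*$, such that for every pair in $\mathcal O$:*

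*(i) for all initial conditions, all $w,v,y^*$ and all $t\geq0$,*
$$\|z(t)\|\le\gamma\lambda^t\|z(0)\|+\gamma\sqrt\mu+\gamma\sum_{j=0}^t\lambda^{t-j}\big(\|w(j)-w^\circ\|+\|v(j)\|+\|y^*(j)-r\|\big);\tag{7}$$

*(ii) if $w(t)\to w^\circ$, $v(t)\to0$ and $y^*(t)\to r$, then $y(t)\to r$.*

*Assumption 1 holds with $\underline\lambda=0$ if there are $n_0,c_0$ such that every noise-free auxiliary plant has these two properties:*

*(C) any state $z$ can be steered to zero in $n_0$ steps by inputs of norm at most $c_0\|z\|$;*

*(O) any two solutions with $\bar u=0$ satisfy $\|z(n_0)-z'(n_0)\|\le c_0\max_{t<n_0}\|\bar y(t)-\bar y'(t)\|$.*

*Proof.* See the Appendix. ∎

**Remark 3.** The controller does not depend on the operating point. Hence (7) can be applied at each time with whichever operating point in $\mathcal O$ is current, which covers changing set-points and loads.

## VI. An Example

Consider a single-input single-output plant with unknown actuator, sensor and feedback nonlinearities:
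$$x(t+1)=Ax(t)+B\big[\alpha(u(t))+g(Cx(t))\big]+w(t),\qquad y(t)=\beta(Cx(t))+v(t).\tag{8}$$
The order is at most $n$. For each order, $(A,B,C)$ lies in a known compact set of minimal triples with no transmission zero at $1$, so the linear part may be unstable and non-minimum phase. The functions $\alpha,\alpha^{-1},\beta,\beta^{-1}$ and $g$ are $L$-Lipschitz on $\mathbb R$, and the signs of their slopes are unknown. The numbers $L$ and $V$ below are known but arbitrarily large.

**Corollary 1.** *For each $(w^\circ,r)$ the plant (8) has a unique operating point. The conclusions of Theorem 3 hold for all these plants and operating points, and every $\lambda\in(0,1)$, in each of the following cases:*

*(i) $\mu=0$, and each of $\alpha,\beta,g$ is a difference of two convex $V$-Lipschitz functions;*

*(ii) $\mu>0$, and each of $\alpha,\beta,g$ is within uniform distance $V$ of such a difference.*

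*Proof.* See the Appendix. ∎

When $\alpha$ and $\beta$ are the identity and $g=0$, this is the linear problem of [1] and [6]. When instead $A=0$, $B=C=1$ and $g$ is unknown, it is the plant of [12]. So the limit $3/2+\sqrt2$ disappears for convex $g$, even with a linear-like bound required.

**Remark 4.** In case (ii) the offset cannot in general be removed. Take $y(t+1)=g(y(t))+u(t)$, where $g$ is $6$-Lipschitz, $g(0)=0$ and $|g|\le1$. Fix any controller and any $y(0)\in(0,1/2]$. As long as $|y(t)|\le1/2$, define $g(y(t))=g(-y(t))=\pm2|y(t)|$, with the sign of $u(t)$. Then $|y(t+1)|\ge2|y(t)|$. Interpolating linearly, and extending by a constant, gives an allowed $g$. Thus $|y|$ can be made to exceed $1/2$ from an arbitrarily small initial condition. An offset together with asymptotic tracking, the form of result proven in [1], is achievable for this family, and an offset-free bound is not.

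## VII. Summary and Conclusions

We have studied globally Lipschitz plants that could each be given linear-like behavior, with common constants, if they were known. For an unknown block in an arbitrary known structure, one output-feedback controller can always retain this behavior exactly when the block class is thin. It can always approach the known-plant decay rate exactly when the scale entropy is zero. Imposing the conditions only at large amplitudes costs an offset but not convergence, and an auxiliary plant yields set-point tracking.

The construction uses large tables of candidates, and its gain is very large. It remains open whether recursive estimators can achieve the same results for convex uncertainty, and what replaces the two conditions when the plant grows faster than linearly.

## Appendix

We will repeatedly use the following consequence of the definition of $\eta$:
$$\eta(j),\ \|d(j)\|\ \le\ \lambda_0^{j-t}\eta(t),\qquad j<t.\tag{9}$$

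### Proof of Proposition 1

*Step 1 (The monitor bounds the state).* We claim that, for any input,
$$\|x(t)\|\le c\,(m(t)+\eta(t)).\tag{10}$$
Taking $x(0)=0$ and $d=0$ in Assumption 1 shows that $\kappa^P$ answers zero outputs with zero inputs. Given a trajectory and a time $t$, define for $j<t$
$$w'(j):=w(j)+F(x(j),u(j))-F(x(j),0),\qquad v'(j):=v(j)-y(j)=-H(x(j)),$$
and put $d'(j):=0$ for $j\geq t$.

The closed loop of $P$ and $\kappa^P$, started at $x(0)$ with noise $d'$, has zero output and zero input before time $t$. Its state therefore agrees with $x$ up to time $t$. Since $\|d'(j)\|\le\|d(j)\|+L\|(y(j),u(j))\|$, Assumption 1 and (5) give (10).

*Step 2 (Parts (i) and (ii)).* During the trial we have $\|u\|\le3c^2s$, and
$$\|x(j+1)\|\le L\|\zeta(j)\|+\|d(j)\|,\qquad\|y(j)\|\le L\|x(j)\|+\|d(j)\|.$$
Start from (10) at time $\tau$, iterate these inequalities and (5) at most $T$ times, and use (9). This proves (i).

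In a quiet trial, (9) gives $\eta(t)\le\rho s\le s$ for $\tau\le t\le\tau+T$, and $\|d(t)\|\le\rho s$ for $\tau\le t<\tau+T$. By (i) and (10),
$$\|x(\tau)\|\le2cs,\qquad m(\tau+T)\le2^as,\qquad\|\zeta(t)\|\le2^as\le2^i\quad(\tau\le t<\tau+T).$$
Also $m(\tau+T)\ge\lambda_0^Ts\ge2^{-a}s$ by (5). This proves (ii).

*Step 3 (Part (iii)).* During the trial the trajectory is also a trajectory of $Q$, with noise $d'':=d+P(\zeta)-Q(\zeta)$. Because $\|\zeta\|\le2^i<2^{a+1}s$, we have $\|d''\|\le\rho s+2^{a+1}\epsilon s=2\rho s$.

Suppose that no clipping has occurred before time $t$. By the bound for $Q$ and $\kappa^Q$, the state and the unclipped input at time $t$ have norm at most
$$2c^2\lambda_0^{t-\tau}s+\frac{2c\rho s}{1-\lambda_0}\le3c^2\lambda_0^{t-\tau}s.$$
So there is no clipping at time $t$, and by induction there is none in the trial. It follows that $\|(y(t),u(t))\|\le4Lc^2\lambda_0^{t-\tau}s$. Now (5) and (4) give
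$$m(\tau+T)\le(1+4L^2c^2T)\lambda_0^Ts\le\lambda_1^Ts.\qquad∎$$

### Proof of Proposition 2

Let $i_0$ be the initial level and $f$ the number of failures in the epoch. By Proposition 1(ii), the level changes by at most $a$ in each trial. Since $m_->\sigma$, all levels in the epoch are at least $aK+\log_2\sqrt\mu$.

*Part (i).* Put $R:=2aD$ and $K:=1+(a+1)N_0(2R+2)$. As $K\ge D$, every level in the epoch has a list. Each list has at most $N_0+1$ entries, and the representative of the cell containing $P$ never fails. So each level has at most $N_0$ failures.

Call the block $(a(\ell-1),a\ell]$ a *barrier* if $P\in\mathcal P_\ell$. At any level $i$ in a barrier,
$$\Delta_i(P,Q_\ell)\le2^a\Delta_{a\ell}(P,Q_\ell)\le\epsilon.$$
Hence every trial in a barrier uses $Q_\ell$ and passes. A trial below a barrier cannot jump over it. Thus, once the level is at most $a\ell$, it stays so through the end of the epoch.

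Every range $(aDk,aD(k+1)]$ with $aDk\in\mathbb Z_\mu$ contains a barrier. Consequently, after visiting level $i$ the monitor never exceeds level $i+R$ in this epoch.

If some trial has level at most $i_0-R-2$, then the final level is at most $i_0-2$, so $m_+\le m_-/2$. Otherwise all trials have levels in $[i_0-R-1,i_0+R]$. Then $f\le N_0(2R+2)$, and
$$m_+\le2^{-(K-f)}2^{af}m_-\le m_-/2.$$

*Part (ii).* All trials have levels in $I$, and $I\subset\mathbb Z_\mu$. Some voter $P'$ satisfies $\Delta_I(P,P')\le\epsilon/2$. If the chosen cell contains $P'$, then $\Delta_i(P,Q)\le\epsilon$ and the trial passes. So $P'$ is never removed.

Each failure removes at least a fraction $1/N_0$ of the remaining voters. Hence $f\le N_0\ln N(I,\epsilon/2)$. Since $h_\mu(\mathcal P)=0$, this is $o(K)$, uniformly in $i_0$. Using $\lambda_1^{-T}\le2^a$, we obtain
$$m_+\le\lambda_1^{T(K-f)}2^{af}m_-\le\lambda_1^{KT}2^{2af}m_-.$$
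The claim follows for all large $K$. ∎

### Proof of Theorem 1

In case (i), use Rule A and put $\lambda:=2^{-1/(KT)}$, so that $\lambda\ge\lambda_1$. In case (ii), choose $\underline\lambda<\lambda_0<\lambda_1<\lambda$ and use Rule B. Let $t_e$ be the starting time of epoch $e$, and let $m_e:=m(t_e)$.

*Step 1 (One epoch).* A trial that is not quiet has $s\le\eta(\tau+T)/(\rho\lambda_0^T)$. Apply Proposition 1(i) to it and to the remaining trials of its epoch, and use (9). Together with Propositions 1(ii) and 2, this gives
$$m_{e+1}\le\begin{cases}c_1\eta(t_{e+1})&\text{if the epoch is not quiet,}\\ \lambda^{KT}m_e\le m_e/2&\text{if it is quiet and long,}\\ 2^am_e\le2^a\sigma&\text{if it is quiet and short.}\end{cases}\tag{11}$$

*Step 2 (The bound).* Define $\eta_\lambda$ as $\eta$, with $\lambda$ in place of $\lambda_0$. Then $\eta\le\eta_\lambda$, and $\lambda^{t'-t}\eta_\lambda(t)\le\eta_\lambda(t')$ for $t\le t'$. Since $m_0=0$, induction on (11) gives
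$$m_e\le c_1\eta_\lambda(t_e)+2^a\sigma.$$
For $t_e\le t<t_{e+1}$, at most $K$ applications of Proposition 1(i) give
$$\|\zeta(t)\|\le c_2(m_e+\eta(t)).\tag{12}$$
Since $\eta_\lambda(t_e)\le\lambda^{-KT}\eta_\lambda(t)$, the bound (2) follows.

*Step 3 (Convergence).* Suppose that $d\to0$, so $\eta\to0$. If $\mu=0$, then (2) gives $\zeta\to0$. So let $\mu>0$.

At any fixed level, all sufficiently late trials are quiet. From then on, a pointer that reaches the cell containing $P$ stays there. Hence only finitely many short epochs fail at each level.

Fix $\vartheta\in(0,\sigma]$. The values $m\in(\vartheta,\sigma]$ occupy finitely many levels. So for all large $e$, no short epoch with $m_e>\vartheta$ fails, and $c_1\eta(t_{e+1})\le\vartheta/2$. For these $e$:

- if $m_e>\vartheta$, then $m_{e+1}\le m_e/2$;
- if $m_e\le\vartheta$, then $m_{e+1}\le2^a\vartheta$.

Thus $\limsup m_e\le2^a\vartheta$. As $\vartheta$ is arbitrary, $m_e\to0$, and (12) gives $\zeta\to0$. ∎

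### Proof of Theorem 2

*Sufficiency.* Given a structure, choose an integer $b\ge0$ such that $2^b$ bounds the Lipschitz constants of the $\Psi_l$. Then $\Delta_i(P_g,P_{g'})\le c_3\Delta_{i+b}(g,g')$. So the family $\{P_g\}$ inherits thinness and zero scale entropy from $\mathcal G$, and Theorem 1 applies.

*Necessity in (i).* Suppose that Definition 1 fails for some $\epsilon$ and $a$. With the net of (3), a scalar state and $u\in\mathbb R^q$, take
$$F_g(x,u):=\min\Big\{2^a|x|,\ \frac{2^{a+2}}{\epsilon}\max_l|u_l-g(x\xi_l)|\Big\},\qquad H(x):=x.$$
The law $u_l=g(y\xi_l)$ gives $|x(t+1)|\le c_4\|d(t)\|$, so this structure is admissible.

Suppose that one controller gives a common $(\gamma,\lambda,\mu)$-bound. Choose $D$ with $2^{aD}>2\gamma$, and a level $i\in\mathbb Z_\mu$ at which the cover required by Definition 1 does not exist. Feed the controller the outputs $y(t):=2^{i+a(t+1)}$ for $0\le t<D$, and let $u(t)$ be its answers. By (3), the set
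$$\mathcal G_{t+1}:=\Big\{g\in\mathcal G:\max_l|u_l(t)-g(y(t)\xi_l)|\le\epsilon y(t)/4\Big\}$$
has $\Delta_{i+a(t+1)}$-diameter at most $\epsilon$. So some $g$ lies in none of $\mathcal G_1,\dots,\mathcal G_D$.

With this $g$, with $d=0$ and with $x(0)=2^{i+a}\ge\sqrt\mu$, the closed loop produces exactly these outputs. It reaches $x(D)=2^{aD}x(0)>2\gamma x(0)$, which contradicts (2).

*Necessity in (ii).* Suppose that $h_\mu(\mathcal G)>0$. A maximal separated set gives a cover by balls. So there are $\epsilon,h>0$ and arbitrarily long intervals $I\subset\mathbb Z_\mu$, of length $k$, for which $\mathcal G$ contains at least $e^{hk}$ functions at pairwise $\Delta_I$-distance greater than $\epsilon$.

*Step 1 (Independent tests).* With the net of (3), map each of these functions to the vector
$$\big(2^{-i}g(2^i\xi_l)\big)_{i\in I,\ l\le q}\in[-L,L]^{kq}.$$
Any two of the vectors differ by more than $\epsilon/2$ in some coordinate.

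On each coordinate axis place a grid of spacing $\epsilon/2$, with independent uniform shifts. Choose $\theta\in(0,\epsilon/4)$ with $(1-4\theta/\epsilon)^q\ge e^{-h/2}$. A given vector is at distance at least $\theta$ from the grid in every coordinate with probability at least $e^{-hk/2}$. Fix shifts for which at least $e^{hk/2}$ of the vectors have this property.

A *test* consists of a level $i\in I$, a net point $\xi_l$, and a point $\omega\in[-L,L]$ of the corresponding grid. Its outcome on $g$ is the sign of $2^{-i}g(2^i\xi_l)-\omega$. Each level has at most $M$ tests, where the integer $M$ does not depend on $k$. The retained functions have distinct patterns of outcomes.

The Sauer–Shelah lemma [22] states that if a family of sign patterns on $Mk$ coordinates has more than $\sum_{p\le p_0}\binom{Mk}{p}$ members, then it realizes all patterns on some set of more than $p_0$ coordinates. Choose $\delta\in(0,1)$ with $(eM/\delta)^\delta<e^{h/2}$. Then there are at least $\delta k$ tests on which all sign patterns are realized with margin $\theta$. Call these tests *independent*.

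*Step 2 (Stations).* Cut $I$ into consecutive blocks of $W:=\lceil4/\delta\rceil$ levels, the last one possibly shorter. For large $k$, the blocks with at most one independent test contain at most $\delta k/2$ of these tests. So at least $\delta k/(2MW)$ blocks contain two. Call the lowest level of such a block a *station*, and attach two of the block's independent tests to it.

We now select *clusters* of stations $J_1,J_2,\dots$, using intervals of lengths $k_p\to\infty$. At stage $p$, let $Z\ge p$ bound the absolute values of all earlier stations. Take a very long interval, delete its stations in $[-Z-4,Z+4]$, and keep the side with more stations. We can arrange that
$$|J_p|\ge\delta'k_p,\qquad\delta':=\delta/(5MW).$$
All selected stations are at least $4$ apart, as are the convex hulls of different clusters. The tests within a cluster are independent. If $\mu>0$, the clusters tend to $+\infty$.

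*Step 3 (The structure).* Choose Lipschitz functions $\chi_1,\chi_2:\mathbb R\to[0,1]$ such that:

- $\chi_1=1$ on $[1,2^{1/2}]$ and vanishes outside $[2^{-1/8},2^{5/8}]$;
- $\chi_2=1$ on $[2^{1/2},2]$ and vanishes outside $[2^{3/8},2^{9/8}]$.

If $(i,\xi,\omega)$ is test number $l\in\{1,2\}$ of station $j$, put
$$S_{j,l}(\varsigma):=\operatorname{sat}\big((2^{-i}\varsigma-\omega)/\theta\big),\qquad\Psi_l(x):=2^i\xi\quad\text{for }x\in[2^{j-1},2^{j+2}],$$
where $\operatorname{sat}$ clips to $[-1,1]$. Also put $\Psi_l(0):=0$. Since $j\le i<j+W$ and the stations are $4$ apart, $\Psi_l$ is Lipschitz where it is defined. Extend it to a Lipschitz map on $\mathbb R$. Define
$$b_g(x):=\sum_{j}\sum_{l=1}^22^j\chi_l(2^{-j}x)\,S_{j,l}\big(g(\Psi_l(x))\big),\qquad F_g(x,u):=\tfrac12x+|u-b_g(x)|,\qquad H(x):=x.$$
Each summand is uniformly Lipschitz in $x$ and in the argument of $S_{j,l}$. At most two summands are nonzero at any $x$, and $|b_g(x)|\le4|x|$. So this is a structure. The law $u=b_g(y)$ gives $|x(t+1)|\le\frac12|x(t)|+c_5\|d(t)\|$. Hence the structure is admissible, with $\underline\lambda\le1/2$.

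*Step 4 (The loss of rate).* Suppose that one controller gives a common $(\gamma,\lambda,\mu)$-bound with $\gamma\ge1$ and $\lambda\in(1/2,1)$. Let $j^-$ and $j^+$ be the extreme stations of $J_p$. Take $p$ so large that $\gamma\sqrt\mu\le2^{j^--2}$ and $x(0):=2^{j^+}/(2\gamma)\ge2^{j^-}$, and let $d=0$.

Then $x(t+1)\ge x(t)/2>0$, and $x(t)\le2^{j^+}$ by (2). Let $t^*$ be the first time at which $x<2^{j^-}$; it is finite by (2). Before $t^*$, only the stations of $J_p$ contribute to $b_g$. By independence, the values of their $S_{j,l}$ may be prescribed as arbitrary signs.

We fix each sign at the first time its function $\chi_l(2^{-j}x(t))$ is nonzero, after seeing $u(t)$. The signs fixed at time $t$ are chosen to maximize $|u(t)-b_g(x(t))|$. The resulting trajectory is that of a single $g\in\mathcal G$.

Define the loss $\ell(t):=\log_2\big(2x(t+1)/x(t)\big)\ge0$. Consider a station $j\in J_p$ with $2^{j+1}\le x(0)$; all but at most $3+\log_2\gamma$ of the stations qualify. Let $t_j$ be the first time at which $x<2^{j+1}$. Then $x(t_j)\ge2^j$, so $t_j<t^*$ and $\chi_l(2^{-j}x(t_j))=1$ for some $l$. Let $t_j'\le t_j$ be the time at which the sign of this test was fixed.

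- If $t_j'=t_j$, then $|u(t_j)-b_g(x(t_j))|\ge2^j\ge x(t_j)/2$, so $\ell(t_j)\ge1$.
- If $t_j'<t_j$, then the width of the support of $\chi_l$ gives $x(t_j)\ge2^{-3/4}x(t_j')$. So the total loss on $[t_j',t_j)$ is at least $1/4$.

The time intervals $[t_j',t_j]$ are disjoint. Indeed, $x\ge2^j$ up to time $t_j$, and this is above the supports belonging to all lower stations.

Put $\Lambda:=\log_2(x(0)/x(t^*))$, so that $\Lambda\le k_p$. Summing the losses gives
$$t^*=\Lambda+\sum_{t<t^*}\ell(t)\ge\Lambda+\tfrac14\big(\delta'k_p-3-\log_2\gamma\big).$$
On the other hand, $\gamma\sqrt\mu\le x(t^*)/2$. With $\varphi:=\log_2(1/\lambda)\in(0,1)$, the bound (2) therefore gives $\varphi t^*\le\Lambda+\log_2(2\gamma)$. Combining the two inequalities,
$$\tfrac14\varphi\big(\delta'k_p-3-\log_2\gamma\big)\le(1-\varphi)k_p+\log_2(2\gamma).$$
Letting $p\to\infty$ yields $\lambda\ge2^{-4/(4+\delta')}>1/2$. So the rates just above $1/2$, all of which exceed $\underline\lambda$, are unattainable. ∎

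### Proof of Proposition 3

*Parts (a) and (b).* For $\|\xi\|\le1$, consider the difference quotient
$$s\mapsto\frac{f(\xi^\circ+s\xi)-f(\xi^\circ)}{s}\in[-L,L],\qquad s>0.$$
In case (a) it is monotone. In case (b) these quotients form a definable family. By the monotonicity and uniform finiteness theorems [23, Ch. 3], $(0,\infty)$ then splits into a uniformly bounded number of intervals and points on which the quotient is monotone.

Evaluate the quotient at $s=2^i$, $i\in I$, and round down to a multiple of $\epsilon/2$. The resulting sequence takes a bounded number of values and changes value a bounded number of times. So the number of possible sequences is at most polynomial in $|I|$. Doing this at each point of the net in (3) shows that $N(I,\epsilon)$ is at most polynomial in $|I|$.

*Part (c).* For pairs, intersect the two covers. A recentered composition is a composition of recentered maps. If $L$ is a common Lipschitz constant and $2^b\ge\max\{L,1\}$, then recentered maps satisfy
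$$\Delta_i(f_1\circ f_2,\,f_1'\circ f_2')\le2^b\Delta_{i+b}(f_1,f_1')+L\,\Delta_i(f_2,f_2').$$
So products of covers again suffice.

*Part (d).* Suppose that $f$ and $f'$ are within uniform distance $V$. Their recenterings at the same point satisfy $\Delta_i\le2^{1-i}V$. This is at most $\epsilon$ at all but finitely many levels of $\mathbb Z_\mu$. On the other levels, a cover of the tame class by sets of diameter $\epsilon$ yields a cover of the given class by sets of diameter $3\epsilon$. By (3), each exceptional level multiplies the number of sets by a constant. ∎

### Proof of Theorem 3

The auxiliary plants have a common Lipschitz constant. The $\Delta_i$-distance between two of them equals that between the corresponding recentered plants. So their family has $h_\mu=0$. Apply Theorem 1(ii) to (6), and implement the result as $u(t+1)=u(t)+\bar u(t)$. This proves (i) and (ii).

Now assume (C) and (O), and fix one auxiliary plant. By (O), the map from noise-free zero-input outputs $(\bar y(0),\dots,\bar y(n_0-1))$ to $z(n_0)$ is well defined and $c_0$-Lipschitz. Extend it componentwise to a $c_0$-Lipschitz map $E$ on all output sequences, and note that $E(0)=0$.

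Use the following controller of period $2n_0$. Apply zero input for $n_0$ steps and estimate the state by $E$. Then apply the inputs given by (C) for that estimate.

By the Lipschitz property, both the estimation error and the state at the end of the period are at most a constant times the largest noise in the period. Within a period, the state and input are at most a constant times the sum of the norm of the period's initial state and the largest noise so far. Thus $x(0)$ matters for only $2n_0$ steps in the resulting bound, and each noise value for at most $4n_0$ steps. This gives a $(c_6\lambda^{-4n_0},\lambda,0)$-bound for every $\lambda\in(0,1)$. ∎

### Proof of Corollary 1

Since there is no transmission zero at $1$, the equations
$$(A-I)x^\circ+B\nu^\circ=-w^\circ,\qquad Cx^\circ=\beta^{-1}(r)$$
have a unique solution. Then $u^\circ=\alpha^{-1}(\nu^\circ-g(Cx^\circ))$. The class of plants is $\mu$-tame by Proposition 3.

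It remains to check (C) and (O) with $n_0=n+1$. Added states vanish after one step, so it suffices to treat each order separately. Write $\tilde\alpha,\tilde g$ for the recentered functions. Then
$$z_1(t+1)=Az_1(t)+B\nu(t),\qquad\nu:=\tilde\alpha(z_2)+\tilde g(Cz_1).$$

For (C), controllability and compactness provide $\nu(1),\dots,\nu(n)$, of size at most $c_7\|z(0)\|$, that steer $z_1(1)$ to $z_1(n+1)=0$. Realize them by $z_2(t)=\tilde\alpha^{-1}\big(\nu(t)-\tilde g(Cz_1(t))\big)$, and set $z_2(n+1)=0$. The inputs are the increments of $z_2$, and they obey the required bound.

For (O), take two solutions with $\bar u=0$. Put $e:=z_1-z_1'$ and $\varpi:=\tilde\alpha(z_2)-\tilde\alpha(z_2')$, which is constant. Then
$$e(t+1)=Ae(t)+B\varpi+B\psi(t),\qquad|Ce|\le L|\bar y-\bar y'|,\qquad|\psi|\le L^2|\bar y-\bar y'|,$$
where $\psi:=\tilde g(Cz_1)-\tilde g(Cz_1')$.

The linear system with state $(e,\varpi)$ and output $Ce$ is observable, because $(C,A)$ is observable and there is no transmission zero at $1$. By compactness,
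$$\|(e(0),\varpi)\|\le c_8\max_{t\le n}|\bar y(t)-\bar y'(t)|.$$
Propagating this to time $n+1$ and using $|z_2-z_2'|\le L|\varpi|$ proves (O). ∎
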